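\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,bm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ball}{\mathcal{B}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Near-Optimal Binary Codes and Long Singleton-Optimal Codes in the\\ Weighted-Hamming Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted-Hamming metric models parallel channels by assigning a scaling factor to each block of coordinates.
We show that binary codes come close to its sphere-packing bound for arbitrary block lengths and scaling factors: a ball of $2^L$ errors, each affecting at most $w$ bits, can be corrected efficiently with at most $L+2w\log_2(L+2)+1$ redundancy bits.
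The codes and their decoder use only the order of the scaling factors.
For fixed radius and scaling factors, and block lengths that grow as rational powers of one parameter, a second family reduces the gap to a constant.
Over larger fields, we construct long codes that attain the Singleton-like bound.
For scaling factors $(1,\ldots,m)$ and distance at most the length of the first block, block $\ell$ may have length $q^\ell+1$.
Finally, we prove that the lengths of our construction are asymptotically the largest possible for linear codes with any fixed scaling factors, provided that the first block has length $q+1$, the distance is fixed and sufficiently large, and $q\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a codeword is spread over independent channels of different quality, an error in a reliable channel should count for more than an error in a noisy one.
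The \emph{weighted-Hamming metric} does this by means of one scaling factor $\lambda_\ell$ for each block of $n_\ell$ coordinates.
Bitzer, Ravagnani, and Weger~\cite{BRW24} derived sphere-packing, Gilbert--Varshamov, and Singleton-like bounds for this metric.
They also gave a construction for $\bm\lambda=(1,2)$ and distance $5$, and proved it optimal in two situations.
It has the largest dimension permitted by the sphere-packing bound if $q=2$ and $n_1=n_2=2^s-1$, and it attains the Singleton-like bound if $q\geq\max\{n_1,n_2\}$ and $n_1\geq5$.
Their follow-up work~\cite{BRW26} bounds the error-correction capability directly and constructs generalized concatenated codes, which are shown to be nearly optimal at certain short lengths.

In general, the binary bounds of \cite{BRW24,BRW26} are far apart.
For a fixed radius and long blocks, the redundancy guaranteed by covering is at least about twice the one required by packing.
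BCH codes close this gap if all blocks have comparable lengths.
For unequal lengths, the closest earlier work is that of Bezzateev and Shekhunova~\cite{BS13}, who obtained perfect codes from generalized Goppa codes in which the degree of each locator equals its scaling factor; see also~\cite{Moon18,LPZW21}.
For fixed $\bm\lambda$ and radius $t$, this choice of locators costs $t\max_\ell(\log_2n_\ell)/\lambda_\ell+O(1)$ bits, which can exceed the packing bound by a multiple of $\log n$.
As for the Singleton-like bound, Reed--Solomon codes attain it for all parameters~\cite{BRW24}, but they require $q\geq n-1$.

This work extends both optimality results of \cite{BRW24} to general scaling factors and distances, the first one up to a lower-order term.
For $q=2$, we choose the locators of a generalized Goppa code independently of the values of the scaling factors.
If the ball has $2^L$ elements of Hamming weight at most $w$, the optimal redundancy then lies between $L$ and $L+2w\log_2(L+2)+1$.
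For fixed $w$, the excess is at most $w\log_2L+O(1)$, and we show that the coefficient $w$ cannot be lowered below $w-1$ by a decoder that knows only the order of the factors.
For larger $q$, we attain the Singleton-like bound with blocks of length about $q^{\lfloor\lambda_\ell/\lambda_1\rfloor}$ when the distance is at most $n_1\lambda_1$, and we give a variant for greater distances.
We then prove a matching upper bound on the lengths of linear codes with $n_1=q+1$, for fixed large distance and large $q$.
For instance, let $\bm\lambda=(1,2)$, let $d\geq15$ be fixed, and let $q$ be large.
Then, a linear code with $n_1=q+1$ can attain the Singleton-like bound if and only if $n_2\leq q^2+1$.

The paper is organized as follows.
Section~\ref{sec:metric} fixes the notation and recalls the known bounds.
Section~\ref{sec:binary} treats binary codes.
Section~\ref{sec:construction} constructs codes that attain the Singleton-like bound, and Section~\ref{sec:length} bounds their length.
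Section~\ref{sec:conc} lists what remains open.

\section{The Weighted-Hamming Metric}\label{sec:metric}

We split the $n=n_1+\cdots+n_m$ coordinates into $m$ consecutive blocks with positive integer scaling factors $\lambda_1\leq\ldots\leq\lambda_m$.
Let $\omega_i$ be the factor of the block containing coordinate $i$, so that $\omega_1\leq\ldots\leq\omega_n$.

\begin{definition}
The \emph{weighted-Hamming weight} of $\mathbf c\in\F_q^n$ is
\[
\wt(\mathbf c)=\sum_{i:\,c_i\neq0}\omega_i,
\]
and the distance of two vectors is the weight of their difference.
The ball of radius $t$ is $\ball(t)=\{\mathbf e\in\F_q^n\mid\wt(\mathbf e)\leq t\}$.
\end{definition}

The \emph{redundancy} of a code $\C$ is $n-\log_q|\C|$.
Its \emph{error-correction capability} $\tau(\C)$ is the largest $t$ for which the sets $\mathbf c+\ball(t)$, $\mathbf c\in\C$, are disjoint.
We write $A_q(n,d,\bm\lambda)$ for the largest size of a code with minimum distance at least $d$.
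By the sphere-packing bound, a code with $\tau(\C)\geq t$ has redundancy at least $\log_q|\ball(t)|$.
In particular, $A_q(n,2t+1,\bm\lambda)\leq q^n/|\ball(t)|$.

For $1\leq d\leq\omega_1+\cdots+\omega_n$, let
\[
r(d)=\max\{s\geq0\mid\omega_1+\cdots+\omega_s<d\}.
\]
The Singleton-like bound of \cite{BRW24} says that minimum distance $d$ requires redundancy at least $r(d)$.
Following \cite{BRW24}, we call a linear code \emph{MWHD} (maximum weighted-Hamming distance) \emph{for $d$} if it has redundancy $r(d)$ and minimum distance at least $d$.

The capability $\tau(\C)$ can exceed half the minimum distance~\cite{BRW24}.
For binary codes, this is worth at most $m$ bits, so our results below apply to both parameters.

\begin{lemma}\label{lem:parity}
A binary code $\C$ with $\tau(\C)\geq t$ has a subcode of size at least $2^{-m}|\C|$ with minimum distance at least $2t+2$.
\end{lemma}
\begin{proof}
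Take a largest set of codewords that agree in the parity of each block.
The difference of two of them has an even number of ones in every block, so it is the sum of two vectors of half its weight.
Since $\tau(\C)\geq t$, this half is at least $t+1$.
\end{proof}

\section{Bounds for Binary Codes}\label{sec:binary}

Throughout this section, $q=2$ and $t\geq\lambda_1$.
We put $L=\log_2|\ball(t)|$ and denote by $w$ the largest Hamming weight in $\ball(t)$.
Note that $1\leq w\leq L$.
Our tool is the following known class of codes; see \cite{BS13,LPZW21}.

\begin{construction}[Generalized Goppa codes]\label{con:goppa}
Let $Q$ be a power of two.
Let $g,p_1,\ldots,p_n\in\F_Q[x]$ be distinct monic irreducible polynomials and $\rho=\deg g$.
The binary linear code
\[
\Big\{\mathbf c\in\F_2^n\ \Big|\ \sum_{i=1}^nc_i\frac{p_i'}{p_i}\equiv0\pmod g\Big\}
\]
has redundancy at most $\rho\log_2Q$.
\end{construction}

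The decoding radius of these codes is known as well.
We include the short argument, which goes back to the decoding of classical Goppa codes~\cite{Pat75}.

\begin{lemma}\label{lem:decode}
Construction~\ref{con:goppa} has a polynomial-time decoder that corrects every error whose support $S$ satisfies $\sum_{i\in S}\deg p_i\leq\rho$.
\end{lemma}
\begin{proof}
With $F=\prod_{i\in S}p_i$, the syndrome is $\sigma\equiv F'/F\pmod g$.
The decoder finds a nonzero $G$ of degree at most $\rho$ with $G'\equiv\sigma G\pmod g$, by solving $\rho$ linear equations in $\rho+1$ unknowns.
Then, $(FG)'\equiv2\sigma FG\equiv0\pmod g$.
Every derivative in $\F_Q[x]$ is a square, so $g^2$ divides $(FG)'$.
As $\deg(FG)'<2\rho$, we get $(FG)'=0$, i.e., $FG$ is a square.
Hence, $i\in S$ if and only if $p_i$ has odd multiplicity in $G$.
\end{proof}

Let $\Gamma(n,r)$ be the code of Construction~\ref{con:goppa} with $Q=2$ and $\rho=r$, in which $p_1,\ldots,p_n$ are the first $n$ irreducible polynomials other than $g$, listed by nondecreasing degree.
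It is a polynomial relative of the codes that encode bits by the first $n$ primes~\cite{BCGMN15}.
Neither the code nor its decoder depends on the blocks, on $\bm\lambda$, or on $t$.
Still, it is close to optimal for all of them at once.

\begin{theorem}\label{thm:universal}
For any block lengths, any $\lambda_1\leq\ldots\leq\lambda_m$, and any $t\geq\lambda_1$, the decoder of $\Gamma(n,r)$ corrects all errors in $\ball(t)$ provided that
\begin{equation}\label{eq:cond}
2^r>(r+1)^w\,|\ball(t)|.
\end{equation}
\end{theorem}
\begin{proof}
Let $i_1<\ldots<i_v$ be the support of a nonzero error in $\ball(t)$, so $v\leq w$.
We first show that
\begin{equation}\label{eq:floyd}
i_1i_2\cdots i_v\leq v!\,|\ball(t)|,
\end{equation}
using the sampling procedure of Floyd~\cite{BF87}.
Given integers $1\leq a_j\leq i_j$, start with $T_0=\emptyset$.
Obtain $T_j$ from $T_{j-1}$ by adding $a_j$ if $a_j\notin T_{j-1}$, and by adding $i_j$ otherwise.
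By induction, step $j$ adds a new element that is at most $i_j$.
Since the $\omega_i$ are nondecreasing, $T_v$ is the support of a vector in $\ball(t)$.
Conversely, $T_j$ contains $a_j$, which leaves at most $j$ choices for $a_j$.
Moreover, $T_{j-1}$ equals $T_j\setminus\{i_j\}$ if $i_j\in T_j$ and $T_j\setminus\{a_j\}$ otherwise.
Each $T_v$ therefore arises from at most $v!$ tuples, which proves~\eqref{eq:floyd}.

Next, let $\delta_i=\deg p_i$.
We claim that $2^{\delta_i}\leq2i\delta_i$, which is clear for $\delta_i=1$.
The degrees of the binary irreducible polynomials of degree dividing $e$ add up to $2^e$, so there are at least $2^e/e$ of degree at most $e$.
For $e=\delta_i-1\geq1$, all of them except possibly $g$ precede $p_i$.
Thus, $i\geq2^e/e$, and the claim follows.

Put $D=\sum_j\delta_{i_j}$.
The claim, \eqref{eq:floyd}, and the inequality of arithmetic and geometric means give
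\[
2^D\leq2^v\,v!\,|\ball(t)|\,(D/v)^v\leq2\,|\ball(t)|\,D^w,
\]
where we used $v!\leq2^{1-v}v^v$.
From $|\ball(t)|\geq2^w$ and \eqref{eq:cond}, we have $r>2w$.
The function $2^x/x^w$ increases for $x\geq2w$, so $D\geq r+1$ would imply $2^{r+1}\leq2|\ball(t)|(r+1)^w$.
This contradicts~\eqref{eq:cond}.
Hence, $D\leq r$ and Lemma~\ref{lem:decode} applies.
\end{proof}

Solving \eqref{eq:cond} for $r$ gives a bound in which the length and the scaling factors enter only through $L$ and $w$.

\begin{corollary}\label{cor:gap}
The least redundancy $r^*$ of a binary code with $\tau(\C)\geq t$ satisfies
\[
L\leq r^*\leq L+2w\log_2(L+2)+1.
\]
For fixed $w$, we have $r^*\leq L+w\log_2L+O(1)$.
Both upper bounds are achieved by efficiently decodable linear codes.
Furthermore,
\[
\frac{2^{n-m-1}}{(L+2)^{2w}\,|\ball(t)|}\leq A_2(n,2t+2,\bm\lambda)\leq\frac{2^n}{|\ball(t)|}.
\]
\end{corollary}
\begin{proof}
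Let $r=\lfloor L+2w\log_2(L+2)\rfloor+1$.
From $w\leq L$ and $2\log_2(L+2)\leq L+3$, we obtain $r+1\leq(L+2)^2$, and \eqref{eq:cond} follows.
For $r=\lfloor L+w\log_2L\rfloor+c$, we have $r+1\leq(w+c+2)L$.
So \eqref{eq:cond} holds once $c-1\geq w\log_2(w+c+2)$.
The last statement is due to Lemma~\ref{lem:parity}.
\end{proof}

In particular, $r^*=(1+o(1))L$ whenever $w\log(L+2)=o(L)$.
This covers every regime in which $w$ is bounded and the ball grows.
When the block lengths are polynomially related, a larger field removes the logarithmic term.
The locator degrees are now matched to the block lengths instead of the scaling factors.

\begin{theorem}\label{thm:constant}
Fix $\bm\lambda$, $t\geq\lambda_1$, and positive rationals $\alpha_1,\ldots,\alpha_m$.
Let $n_\ell=\Theta(N^{\alpha_\ell})$ as $N\to\infty$.
Then, there are efficiently decodable binary linear codes with $\tau(\C)\geq t$ and redundancy $L+O(1)$.
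For $d\in\{2t+1,2t+2\}$, we have
\[
A_2(n,d,\bm\lambda)=\Theta\big(2^n/|\ball(t)|\big).
\]
\end{theorem}
\begin{proof}
Replacing $N$ by a root of $N$, we may assume that the $\alpha_\ell$ are integers.
Let $\rho$ be the maximum of $\sum_\ell\alpha_\ell w_\ell$ over all integers $w_\ell\geq0$ with $\sum_\ell\lambda_\ell w_\ell\leq t$.
A maximizer shows that $|\ball(t)|\geq\prod_\ell\binom{n_\ell}{w_\ell}=\Omega(N^\rho)$.

There are $(1+o(1))Q^\alpha/\alpha$ monic irreducible polynomials of degree $\alpha$ over $\F_Q$.
Thus, for a suitable power of two $Q=\Theta(N)$, we can choose $g$ of degree $\rho$ and give all coordinates of block $\ell$ locators of degree $\alpha_\ell$, with all these polynomials distinct.
By Lemma~\ref{lem:decode}, the code corrects $\ball(t)$.
Its redundancy is at most $\rho\log_2Q\leq L+O(1)$.
Lemma~\ref{lem:parity} and the sphere-packing bound complete the proof.
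\end{proof}

\begin{example}
Let $\bm\lambda=(2,3)$, $(n_1,n_2)=(N,N^2)$, and $t=7$.
The maximal error types are $(3,0)$, $(2,1)$, and $(0,2)$, so the optimal redundancy is $4\log_2N+O(1)$.
In place of the coefficient $4$, the Gilbert--Varshamov bound of \cite{BRW24} gives $9$, the covering bound of \cite{BRW26} gives $8$, a BCH code gives $6$, and locators of degree $\lambda_\ell$ give $14/3$.
\end{example}

For a decoder that does not know $\bm\lambda$, the factor $(r+1)^w$ in Theorem~\ref{thm:universal} is almost the smallest possible.

\begin{theorem}\label{thm:oblivious}
Fix $w\geq1$, and let $r$ be sufficiently large, $n\geq2^r$, and $K\geq1$.
Consider a binary code of length $n$ and redundancy at most $r$ with a single decoder.
Assume that the decoder corrects $\ball(t)$ for every choice of blocks, nondecreasing factors, and $t$ such that $2^r>K|\ball(t)|$ and all vectors in $\ball(t)$ have Hamming weight at most $w$.
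Then, $K\geq c_wr^{w-1}$ for a constant $c_w>0$.
\end{theorem}
\begin{proof}
We may assume $K<r^w$.
Then, $\kappa=\lfloor r-\log_2K\rfloor-2w-1$ is at least $r/2$.
Consider integers
\[
\tfrac{\kappa}{w+1}<k_1<\ldots<k_w\quad\text{with}\quad k_1+\cdots+k_w=\kappa.
\]
Any $w-1$ distinct integers strictly between $\frac\kappa{w+1}$ and $\frac\kappa w$ extend to such a tuple, so there are $\Omega(r^{w-1})$ tuples.

For each tuple, let the blocks end at $2^{k_1},\ldots,2^{k_w},n$, and take $\bm\lambda=(k_1,\ldots,k_w,\kappa+1)$ and $t=\kappa$.
A vector in $\ball(t)$ has at most $w$ ones, none of them in the last block.
There are at most $\binom{2w}w\leq4^w$ possibilities for the numbers of ones in the blocks, and each accounts for at most $2^\kappa$ vectors.
Hence, $K|\ball(t)|<2^r$.
The decoder therefore corrects the $2^{\kappa-w}$ errors that consist of one position from each interval $(2^{k_j-1},2^{k_j}]$.

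Different tuples yield different errors, and one decoder can correct at most $2^r$ errors around every codeword.
We conclude that $\Omega(r^{w-1})\,2^{\kappa-w}\leq2^r$.
The claim follows from $2^\kappa\geq2^{r-2w-2}/K$.
\end{proof}

\section{Code Construction}\label{sec:construction}

We now turn to MWHD codes over an arbitrary field $\F_q$.
The idea of letting polynomials of higher degree carry more weight is familiar from polynomial remainder codes~\cite{YL12} and generalized algebraic-geometry codes~\cite{XNL99}.
Here, we draw several coordinates from each such polynomial and also use powers of irreducible polynomials.
Section~\ref{sec:length} shows that the resulting count can be exact.

By a \emph{form}, we mean a nonzero homogeneous polynomial in $\F_q[X,Y]$, and we do not distinguish between scalar multiples.
Fix $\rho\geq0$, and let $V$ be the $\rho$-dimensional space of linear functionals on the homogeneous polynomials of degree $\rho-1$.
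For a form $f$ of degree at most $\rho$, let $U(f)\subseteq V$ consist of the functionals that vanish on all multiples of $f$.
Then, $\dim U(f)=\deg f$, and $U(f)\subseteq U(g)$ if $f\mid g$.
If $\deg\lcm(f,g)\leq\rho$, then
\begin{equation}\label{eq:lattice}
\begin{aligned}
U(f)+U(g)&=U(\lcm(f,g)),\\
U(f)\cap U(g)&=U(\gcd(f,g)).
\end{aligned}
\end{equation}
Indeed, the first identity is obtained by taking annihilators, and the second follows from it by comparing dimensions.
Counting the points of the projective line over $\F_{q^e}$ gives
\begin{equation}\label{eq:count}
\sum_{p\text{ irreducible},\ \deg p\,\mid\,e}\deg p=q^e+1.
\end{equation}

\begin{lemma}\label{lem:levels}
There is a family of vectors in $V$, with $q^e+1$ members of \emph{level} $e$ for each $e\geq1$, in which any members whose levels add up to at most $\rho$ are linearly independent.
\end{lemma}
\begin{proof}
For $e>\rho$, take zero vectors.
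For every power $p^s$ of an irreducible form with $e=s\deg p\leq\rho$, choose $\deg p$ vectors that extend a basis of $U(p^{s-1})$ to one of $U(p^s)$, and give them level $e$.
By \eqref{eq:count}, there are $q^e+1$ of this level.

Consider members whose levels add up to at most $\rho$, and let $f$ be the least common multiple of their powers $p^s$.
Then, $\deg f\leq\rho$.
The $\deg f$ vectors attached to the prime powers dividing $f$ span $U(f)$ by \eqref{eq:lattice}, so they are independent.
They include the given members.
\end{proof}

The construction compares each coordinate with coordinate $r(d)+1$.
Heavier coordinates may use vectors of higher level, whereas lighter ones may share a symbol.

\begin{construction}\label{con:mwhd}
Let $r=r(d)$ and $\Lambda=\omega_{r+1}$, and let $u\leq r$ be the number of coordinates with $\omega_i<\Lambda$.
Partition these $u$ coordinates into $b$ groups, each with total factor at most $\Lambda$.
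For $i>u$, put $\mu_i=\lfloor\omega_i/\Lambda\rfloor$.
Assume that, for all $\mu\geq1$,
\begin{equation}\label{eq:hall}
b+|\{i>u\mid\mu_i\leq\mu\}|\leq\sum_{e=1}^\mu(q^e+1).
\end{equation}
Apply Lemma~\ref{lem:levels} with $\rho=r-u+b$.
By \eqref{eq:hall}, we can assign distinct members of the family, in order of level, such that
\begin{itemize}
\item each group receives a vector of level $1$,
\item and each coordinate $i>u$ receives one of level at most $\mu_i$.
\end{itemize}
Let $\C'$ be the code with these $b+n-u$ vectors as parity-check columns.
Obtain $\C\subseteq\F_q^n$ from $\C'$ by repeating the symbol of each group in all coordinates of that group.
\end{construction}

\begin{theorem}\label{thm:mwhd}
For any $q$, $\bm\lambda$, block lengths, and $d$ satisfying \eqref{eq:hall}, the code $\C$ of Construction~\ref{con:mwhd} is MWHD for $d$.
\end{theorem}
\begin{proof}
The dimension is at least $b+n-u-\rho=n-r$.
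Consider a nonzero codeword $\mathbf c$ that vanishes on exactly $z$ groups.
The columns in the support of the corresponding word of $\C'$ are dependent, so
\[
(b-z)+\sum_{i>u,\ c_i\neq0}\mu_i\geq\rho+1.
\]
The sum is thus at least $r-u+1+z$.
Using $\omega_i\geq\Lambda\mu_i$ and $\omega_{u+1}=\ldots=\omega_{r+1}=\Lambda$, we get
\[
\wt(\mathbf c)\geq\sum_{i=1}^u\omega_i-z\Lambda+(r-u+1+z)\Lambda=\sum_{i=1}^{r+1}\omega_i\geq d.
\]
By the Singleton-like bound, the dimension equals $n-r$.
\end{proof}

Condition \eqref{eq:hall} always holds for $n\leq q+1$, the range of Reed--Solomon codes.
It is simplest for $d\leq n_1\lambda_1$, where $r(d)=\lfloor(d-1)/\lambda_1\rfloor$, $\Lambda=\lambda_1$, and $u=b=0$.
To state this case, let
\[
N_\mu=\sum_{\ell:\ \lfloor\lambda_\ell/\lambda_1\rfloor\leq\mu}n_\ell.
\]

\begin{corollary}\label{cor:mwhd}
If $N_\mu\leq\sum_{e=1}^\mu(q^e+1)$ for all $\mu\geq1$, then MWHD codes exist for every $d\leq n_1\lambda_1$.
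For $\bm\lambda=(1,\ldots,m)$, it suffices that $n_\ell\leq q^\ell+1$ for all $\ell$.
\end{corollary}

\begin{example}
For $\bm\lambda=(1,2)$ and $(n_1,n_2)=(8,50)$, we obtain MWHD codes over $\F_7$ for all $d\leq8$.
The result of \cite{BRW24} covers $d=5$ and needs $q\geq50$, while Reed--Solomon codes need $q\geq57$.
\end{example}

\section{Bounds on the Length}\label{sec:length}

In an MWHD code with $d\leq n_1\lambda_1$, the codewords supported on the first block form an MDS code.
This section considers the case in which that block has the full Reed--Solomon length $q+1$.
We show that the other blocks then cannot be substantially longer than in Corollary~\ref{cor:mwhd}.

We use three published results.
\begin{itemize}
\item[(F1)] For fixed $r\geq5$ and all sufficiently large $q$, any $q+1$ points of $\mathrm{PG}(r-1,q)$ of which every $r$ are independent form a normal rational curve. See \cite{Thas68} for odd $q$ and \cite{BTB88,ST93} for even $q$.
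\item[(F2)] Let $h$ be a nonzero functional on the homogeneous polynomials of degree $r-1$ in $X,Y$. The homogeneous $f$ such that $h$ vanishes on all multiples of $f$ of degree $r-1$ make up an ideal generated by two coprime forms, whose degrees add up to $r+1$. This is Sylvester's apolarity theorem; see \cite[Thm.~1.44]{IK99}.
\item[(F3)] Let $D,f\in\F_q[x]$ be coprime, with $D$ monic of degree $e<k-4$. The number of monic $F\equiv f\pmod D$ of degree $k$ that split into linear factors is $(1/k!+O_k(q^{-1/2}))\,q^{k-e}$. This is a case of \cite[Thm.~2.5]{BBR15}.
\end{itemize}

From now on, $V$ has dimension $\rho=r$.
The $q+1$ spaces $U(f)$ with $f$ linear are the points of a normal rational curve.
For $h\in V$, let $\beta(h)$ be the least degree of a form $f$ with $h\in U(f)$.
The next lemma is a direct consequence of (F2) and (F3), and we claim no novelty for it.
Statements of this kind are studied in connection with deep holes of Reed--Solomon codes~\cite{ZWK20,Fan26}.

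\begin{lemma}\label{lem:split}
Let $\nu\geq1$ and $r\geq2\nu+10$, and let $q$ be sufficiently large in terms of $r$.
Every $h\in V$ with $\beta(h)>\nu$ lies in the span of $r-\nu$ points of the normal rational curve.
\end{lemma}
\begin{proof}
Let $g_1,g_2$ be the generators from (F2), with $e=\deg g_1\leq\deg g_2$, and put $k=r-\nu$.
We have $\nu<\beta(h)=e\leq(r+1)/2$.
Hence, $\deg g_2\leq k$ and $e<k-4$.
After a linear change of variables and scaling, $D=g_1(x,1)$ is monic of degree $e$.
It is coprime to $f=g_2(x,1)$.

We apply (F3).
If $F\equiv f\pmod D$ has a double root $a\in\F_q$, then $D(a)\neq0$ and $F$ is determined modulo $(x-a)^2D$.
This happens for at most $q\cdot q^{k-e-2}$ monic polynomials of degree $k$.
So, for large $q$, some $F=f+DG$ of degree $k$ has $k$ distinct roots in $\F_q$.
Since $\deg G\leq k-e$, the homogenization $\tilde F$ of $F$ lies in the ideal $(g_1,g_2)$.
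Therefore, $h\in U(\tilde F)$, and this space is spanned by $k$ points of the curve by \eqref{eq:lattice}.
\end{proof}

\begin{theorem}\label{thm:length}
For every $\bm\lambda$, there is a $d_0$ with the following property.
Fix $d\geq d_0$, and consider linear codes over $\F_q$ that are MWHD for $d$ and have $n_1=q+1$.
\begin{itemize}
\item[(a)] As $q\to\infty$, we have $N_\mu\leq(1+o(1))\,q^\mu$ for all $\mu\geq1$.
\item[(b)] Let $\bm\lambda=(1,\ldots,m)$ and $2\leq\ell\leq m$, and let $q$ be sufficiently large. If $n_j=q^j+1$ for all $j<\ell$, then $n_\ell\leq q^\ell+1$.
\end{itemize}
For (b), it suffices that $d\geq\max\{m^2+m+1,\,2m+11\}$.
\end{theorem}
\begin{proof}
Write $a=\lambda_1$.
For large $q$, a parity-check matrix has $r=\lfloor(d-1)/a\rfloor$ rows.
Any columns with total factor less than $d$ are independent.
This applies to any $r$ columns of the first block.
By (F1), we may thus identify the column space with $V$ such that the first block consists of the points of the normal rational curve.
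We will use the following observation.

\smallskip
$(*)$ \emph{Let $h$ be a nontrivial combination of columns outside the first block whose total factor is at most $\nu a$. If $r\geq2\nu+10$, then $\beta(h)\leq\nu$.}
\smallskip

Otherwise, Lemma~\ref{lem:split} gives a dependent set of columns with total factor at most $\nu a+(r-\nu)a<d$.

\emph{Part (b).}
Here, $r=d-1\geq2m+10$.
We argue by induction on $\ell$, with the following hypothesis: for every prime power $p^s$ of degree less than $\ell$, the space $U(p^s)$ has a basis of columns from the first $\ell-1$ blocks.
This holds for $\ell=2$.
Since $\ell(\ell+1)<d$, any $\ell+1$ columns from the first $\ell$ blocks are independent.

By $(*)$, each column $h$ of block $\ell$ lies in some $U(f)$ with $\deg f=\ell$.
If $f$ is not a prime power, then $U(f)$ has a basis of $\ell$ earlier columns by \eqref{eq:lattice}, and adding $h$ gives a dependent set.
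Hence, $f=p^s$.
The subspace $U(p^{s-1})$ has a basis of $\ell-\deg p$ earlier columns, so $U(p^s)$ contains at most $\deg p$ columns of block $\ell$.
Now \eqref{eq:count} yields $n_\ell\leq q^\ell+1$.
In the case of equality, every such $U(p^s)$ contains exactly $\deg p$ columns of block $\ell$.
They complete the basis of $U(p^{s-1})$ to one of $U(p^s)$, which is the hypothesis for $\ell+1$.

\emph{Part (a).}
It suffices to treat $\mu\leq\lambda_m/a$.
Put $E=a(\mu+1)^2$ and $s=E+\mu+1$.
We choose $d_0>s^2\lambda_m$ for all these $\mu$.
Then, any $s^2$ columns are independent, and $r\geq s^2\geq2a(\mu+1)+10$.
Let $\mathcal H$ be the set of the $N_\mu$ columns with factor less than $(\mu+1)a$.
For $h\in\mathcal H$, fix a form $f_h$ of degree $\beta(h)$ with $h\in U(f_h)$.
Columns of the first block have $\beta(h)=1$, and the others have $\beta(h)\leq\mu+1$ by $(*)$.

We first show that $\mathcal H$ does not contain $a$ columns $h_1,\ldots,h_a$ whose forms $f_i=f_{h_i}$ are pairwise coprime and of degree $\mu+1$.
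Such columns would lie outside the first block and have total factor at most $\nu a$, where $\nu=a(\mu+1)-1$.
By $(*)$, their sum would lie in some $U(f)$ with $\deg f\leq\nu$.
Then, \eqref{eq:lattice} gives
\[
h_i\in U(f_i)\cap U\Big(f\prod_{j\neq i}f_j\Big)=U(\gcd(f_i,f)).
\]
By minimality, every $f_i$ divides $f$.
This is impossible, as $\deg f<a(\mu+1)$.

Let $F_0$ be the product of a maximal pairwise coprime set of forms $f_h$ of degree $\mu+1$, and let $W=U(F_0^{\mu+1})$.
By the above, $\dim W\leq E$.
Each $f_h$ of degree $\mu+1$ has a factor in common with $F_0$.
So, for every $h\in\mathcal H$, the part of $f_h$ coprime to $F_0$ has degree at most $\mu$, and the remaining part divides $F_0^{\mu+1}$.
We can therefore fix a form $g_h$ of degree $\mu$ with
\[
h\in W+U(g_h).
\]
We say that $h$ \emph{uses} $g_h$.
By independence, each form is used by at most $E+\mu$ columns.

At most $E$ forms are used by more than $\mu$ columns.
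Otherwise, $(E+1)(\mu+1)\leq s^2$ columns would lie in a space of dimension at most $E+(E+1)\mu$.
By \eqref{eq:count}, there are at most $(q^\mu+1)/\mu$ irreducible forms of degree $\mu$.
Together, they are used by at most $q^\mu+1+E^2$ columns.

For each reducible form $g$ in use, fix one factorization $g=g_1g_2$ with $1\leq j=\deg g_1<\mu$.
Regard it as an edge of a bipartite graph $G_j$, whose two vertex classes are the forms of degree $j$ and those of degree $\mu-j$.
Suppose that $G_j$ contains a complete bipartite graph $K_{s,s}$, and let $P$ be the product of its $2s$ vertices.
Its edges come from $s^2$ distinct forms dividing $P$, and hence from $s^2$ distinct columns in $W+U(P)$.
This space has dimension at most $E+s\mu<s^2$, a contradiction.
By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST54}, a bipartite graph without $K_{s,s}$ whose classes have sizes $x,y\to\infty$ has $o(xy)$ edges.
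Each $G_j$ thus has $o(q^\mu)$ edges, and the reducible forms are used by $o(q^\mu)$ columns in total.
\end{proof}

Part (a) matches Corollary~\ref{cor:mwhd} up to a factor $1+o(1)$.
In particular, the ratios $\lambda_\ell/\lambda_1$ do have to be rounded down.
For the scaling factors considered in \cite{BRW24}, part (b) gives the exact answer.

\begin{corollary}\label{cor:exact}
Let $\bm\lambda=(1,2)$, fix $d\geq15$, and let $q$ be sufficiently large.
A linear MWHD code for $d$ with $n_1=q+1$ exists if and only if $n_2\leq q^2+1$.
\end{corollary}

Some lower bound on $d$ is needed, as the following example shows.

\begin{example}
Let $\bm\lambda=(1,2)$, $d=5$, and $q\geq4$.
As parity-check columns, take a normal rational curve in $\mathrm{PG}(3,q)$ for the first block.
For the second block, take all points that lie on no line through two points of the curve.
No set of columns with total factor at most $4$ is dependent, so the code is MWHD.
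Two such lines meet only on the curve, which gives $n_2=q(q+1)^2/2$.
\end{example}

\section{Conclusion}\label{sec:conc}

For binary codes in the weighted-Hamming metric, the sphere-packing bound gives the optimal redundancy up to $2w\log_2(L+2)+1$ bits, whatever the block lengths and scaling factors.
For fixed radius and scaling factors, the gap is constant when the block lengths are rational powers of one parameter.
We also constructed long MWHD codes.
Their lengths are asymptotically optimal among linear codes with $n_1=q+1$, for fixed large distance and $q\to\infty$.

Several questions are left open.
We do not know whether the binary gap is bounded, for fixed $\bm\lambda$ and $t$, over all block lengths.
Theorem~\ref{thm:oblivious} does not exclude this, since it concerns decoders that do not know $\bm\lambda$.
Our bounds also do not determine the asymptotic rate when the number of errors is linear in the length.
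Finally, it would be interesting to extend Theorem~\ref{thm:length} to shorter first blocks and to distances that grow with $q$.

\end{document}
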